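# A short proof of strong convergence of an extragradient scheme with nonexpansive mappings for equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Anh and Thanh proposed a viscosity extragradient scheme for finding, in a real Hilbert space, a fixed point of a nonexpansive mapping that also solves a monotone, Lipschitz-type continuous equilibrium problem. We give a short, self-contained proof of their strong convergence theorem under its stated assumptions. The squared error is bounded in terms of a weighted mean of the iterates, and every weak cluster point of these means is a common solution. The proof uses no asymptotic regularity, no demiclosedness principle and no division into cases. It also removes the summability condition on the proximal parameters and allows any contraction constant below 1.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. A mapping $g:C\to C$ is a *$\delta$-contraction*, where $0<\delta<1$, if
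$$\|g(x)-g(y)\|\le\delta\|x-y\|\qquad\forall x,y\in C.$$
A mapping $S:C\to C$ satisfying this inequality with $\delta=1$ is *nonexpansive*, and $\mathrm{Fix}(S)$ is its fixed point set. For a bifunction $f:C\times C\to\mathbb R$ with $f(x,x)=0$ on $C$, the equilibrium problem [1] reads
$$\text{find }x^*\in C\text{ with }f(x^*,y)\ge0\quad\forall y\in C. \tag*{EP$(f,C)$}$$
We write $\mathrm{Sol}(f,C)$ for its solution set. The bifunction is *monotone* if
$$f(x,y)+f(y,x)\le0\qquad\forall x,y\in C,$$
and *Lipschitz-type continuous* [2] with constants $c_1,c_2>0$ if
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\qquad\forall x,y,z\in C.$$

Takahashi and Takahashi [3] approximated a point of $\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)$ by a viscosity method that solves an auxiliary equilibrium problem at each iteration. Anh and Thanh [4] replaced that problem by two strongly convex programs. Their convergence proof has five steps and imports three lemmas. It passes through asymptotic regularity, $\|x^{k+1}-x^k\|\to0$, by means of an estimate that can fail (Remark 3.2).

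Related schemes have been analysed without first proving asymptotic regularity. Vuong, Strodiot and Nguyen [5] and Hieu [6] replace $S$ by a relaxation $(1-\beta)I+\beta S$. The proof in [6] uses Maingé's two-case argument [7] and assumes weak upper semicontinuity of $f(\cdot,y)$. Sulaver [8] gives a short subsequence proof for a resolvent scheme with a strongly quasi-nonexpansive mapping. These arguments need a descent term controlling $\|x-S(x)\|$, which a general nonexpansive mapping does not supply. They therefore do not yield the theorem of [4] (see also Remark 3.3), and we know of no earlier complete proof of it.

Our proof sums the basic recursion *before* taking limits. The error is then controlled by a weighted mean of the iterates, so only the weak cluster points of the means have to be located. Differences of consecutive terms vanish in the mean, and asymptotic regularity is never needed.

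The ingredients are classical. The computation identifying a limit of means as a fixed point comes from the nonlinear ergodic theorems of Baillon [9] and Brézis and Browder [10]. Shioji and Takahashi [11] used Banach limits for Halpern's iteration, though together with asymptotic regularity. The conditions on $\{\alpha_k\}$ below are Wittmann's [12]. Our contribution is to apply the ergodic computation to the weights generated by the recursion itself.

## 2 Preliminaries

The assumptions are those of [4]:

- **A₁.** $f$ is Lipschitz-type continuous on $C$, with constants $c_1,c_2$.
- **A₂.** $f$ is monotone on $C$.
- **A₃.** $f(x,\cdot)$ is convex and subdifferentiable on $C$ for every $x\in C$.
- **A₄.** $\Omega:=\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)\neq\emptyset$, where $S:C\to C$ is nonexpansive.

Put $L=\max\{2c_1,2c_2\}$. Given $x^0\in C$, a $\delta$-contraction $g$, and parameters $\lambda_k>0$ and $\alpha_k\in(0,1]$, the scheme is
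$$
\begin{cases}
y^k=\operatorname{argmin}\{\lambda_kf(x^k,y)+\frac12\|y-x^k\|^2:\ y\in C\},\\
t^k=\operatorname{argmin}\{\lambda_kf(y^k,y)+\frac12\|y-x^k\|^2:\ y\in C\},\\
x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)S(t^k).
\end{cases}\tag{2.1}
$$
By A₃, each $f(x,\cdot)$ is convex and lower semicontinuous on $C$, so the minimizers exist and are unique.

Besides this and the contraction principle, we use the following textbook facts [13]. Bounded sequences in $C$ have weak cluster points, all lying in $C$. The set $\mathrm{Fix}(S)$ is closed and convex. The metric projection $\mathrm{Pr}_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $\langle x-\mathrm{Pr}_D(x),z-\mathrm{Pr}_D(x)\rangle\le0$ for $z\in D$.

The first lemma says that our means are strongly regular in the sense of Lorentz [14].

**Lemma 2.1.** *Let $\gamma_k\in(0,1)$ satisfy $\gamma_k\to0$, $\sum\gamma_k=\infty$ and $\sum|\gamma_{k+1}-\gamma_k|<\infty$. Put*
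$$P_0=1,\qquad P_{k+1}=\frac{P_k}{1-\gamma_k},\qquad w_k=P_{k+1}-P_k=\gamma_kP_{k+1}.$$
*For a sequence $\{r_k\}$ in $\mathbb R$ or $\mathcal H$ and $n\ge1$, define the convex combination*
$$M_n(r_k)=\frac1{P_n-1}\sum_{k=0}^{n-1}w_kr_k .$$
*Then $P_n\uparrow\infty$, and as $n\to\infty$:*

*(i) $M_n(r_k)\to0$ if $r_k\to0$;*

*(ii) $M_n(r_{k+1}-r_k)\to0$ if $\{r_k\}$ is bounded.*

*Proof.* We have $P_n\ge\exp\sum_{k<n}\gamma_k\to\infty$. So the weight of each fixed index tends to $0$, which gives (i).

For (ii), set $w_{-1}=\gamma_{-1}=0$. From $(1-\gamma_k)w_k=\gamma_kP_k$ and $w_{k-1}=\gamma_{k-1}P_k$ we get $w_k-w_{k-1}=\gamma_kw_k+(\gamma_k-\gamma_{k-1})P_k$. With $R=\sup\|r_k\|$, summation by parts gives
$$
\begin{aligned}
\frac1{P_n}\Big\|\sum_{k<n}w_k(r_{k+1}-r_k)\Big\|
&=\frac1{P_n}\Big\|w_{n-1}r_n-\sum_{k<n}(w_k-w_{k-1})r_k\Big\|\\
&\le R\Big(\gamma_{n-1}+M_n(\gamma_k)+\sum_{k<n}|\gamma_k-\gamma_{k-1}|\frac{P_k}{P_n}\Big).
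\end{aligned}
$$
The three terms tend to $0$ by hypothesis, by (i), and by dominated convergence, respectively. ∎

The second lemma is the usual extragradient estimate (cf. [15] and [4, Lemma 2.3]), with the test point left arbitrary.

**Lemma 2.2.** *Assume A₁–A₃ and $0<\lambda_k\le b<1/L$. Put $c=(1-bL)/2$ and $e_k=\|x^k-y^k\|+\|y^k-t^k\|$. Then*
$$\|t^k-v\|^2+ce_k^2+2\lambda_kf(v,y^k)\le\|x^k-v\|^2\qquad\forall v\in C.$$

*Proof.* Drop the index $k$. If $\varphi-\|\cdot\|^2$ is convex and $p$ minimizes $\varphi$ on $C$, then $\varphi(p)+\|v-p\|^2\le\varphi(v)$ for $v\in C$ (compare $p$ with $p+s(v-p)$ and let $s\downarrow0$). For the two objectives in (2.1), multiplied by 2, this gives
$$
\begin{aligned}
2\lambda f(x,y)+\|y-x\|^2+\|t-y\|^2&\le2\lambda f(x,t)+\|t-x\|^2,\\
2\lambda f(y,t)+\|t-x\|^2+\|v-t\|^2&\le2\lambda f(y,v)+\|v-x\|^2.
\end{aligned}
$$
Adding and using A₁, we obtain
$$\|t-v\|^2+(1-\lambda L)\big(\|x-y\|^2+\|y-t\|^2\big)\le2\lambda f(y,v)+\|x-v\|^2 .$$
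The second term is at least $ce^2$, and $f(y,v)\le-f(v,y)$ by A₂. ∎

The third is Minty's lemma (cf. [1]), with A₁ in place of the customary continuity assumption.

**Lemma 2.3.** *Under A₁–A₃,*
$$\mathrm{Sol}(f,C)=\{z\in C:\ f(v,z)\le0\ \ \forall v\in C\}.$$
*In particular, this set is closed and convex.*

*Proof.* A₂ gives the inclusion $\subset$. Let $z$ belong to the right-hand side, and let $y\in C$ and $0<s\le\frac12$. Put $v=z+s(y-z)$ and $v'=z+2s(y-z)$. By convexity, A₁, and convexity again,
$$0=2f(v,v)\le f(v,z)+f(v,v')\le2f(v,z)+f(z,v')+O(s^2)\le2sf(z,y)+O(s^2).$$
Dividing by $s$ and letting $s\downarrow0$ gives $f(z,y)\ge0$. ∎

## 3 Main results

**Theorem 3.1.** *Assume A₁–A₄. Let $x^0\in C$, let $g:C\to C$ be a $\delta$-contraction with $0<\delta<1$, and let $\alpha_k\in(0,1]$ and $\lambda_k$ satisfy*
$$\alpha_k\to0,\qquad\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty|\alpha_{k+1}-\alpha_k|<\infty,\qquad\{\lambda_k\}\subset[a,b]\subset(0,1/L).\tag{3.1}$$
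*Then the sequences $\{x^k\}$, $\{y^k\}$, $\{t^k\}$ of (2.1) converge strongly to the unique point $x^*$ with $x^*=\mathrm{Pr}_\Omega\, g(x^*)$.*

This contains [4, Theorem 3.1], which assumes in addition that $\delta<\frac12$ and $\sum\sqrt{|\lambda_{k+1}-\lambda_k|}<\infty$.

*Proof.* By A₄ and Lemma 2.3, $\Omega$ is nonempty, closed and convex. Hence the contraction $\mathrm{Pr}_\Omega\circ g$ has a unique fixed point $x^*$. After discarding finitely many iterations, we may assume $\alpha_k\le\frac12$. Take $P_n,w_k,M_n$ from Lemma 2.1 with $\gamma_k=(1-\delta^2)\alpha_k$, take $c,e_k$ from Lemma 2.2, and put
$$d_k=\|x^k-x^*\|,\qquad u=\frac{2(g(x^*)-x^*)}{1-\delta^2},\qquad z^n=M_n(x^{k+1})\in C.$$

**Step 1.** *The iterates are bounded, $M_n(e_k)\to0$, and*
$$d_n^2+\frac c2M_n\Big(\frac{e_k^2}{\gamma_k}\Big)\le\frac{d_0^2}{P_n-1}+\langle u,z^n-x^*\rangle.\tag{3.2}$$

*Proof of Step 1.* Since $f(x^*,y^k)\ge0$, Lemma 2.2 gives
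$$\|t^k-x^*\|^2+ce_k^2\le d_k^2.\tag{3.3}$$
Write $x^{k+1}-x^*=p+q$, where
$$p=\alpha_k\big(g(x^k)-g(x^*)\big)+(1-\alpha_k)\big(S(t^k)-x^*\big),\qquad q=\tfrac12\gamma_ku.$$
By convexity and (3.3), $\|p\|^2\le\alpha_k\delta^2d_k^2+(1-\alpha_k)(d_k^2-ce_k^2)$. The inequality $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ now yields the standard viscosity recursion (cf. [8, Lemma 2.1])
$$d_{k+1}^2+\frac c2e_k^2\le(1-\gamma_k)d_k^2+\gamma_k\langle u,x^{k+1}-x^*\rangle.\tag{3.4}$$
In particular $d_{k+1}^2\le\max\{d_k^2,\|u\|d_{k+1}\}$, so $d_{k+1}\le\max\{d_k,\|u\|\}$. Thus $\{x^k\}$ and $\{z^n\}$ are bounded. By (3.3), so are $\{e_k\}$, $\{y^k\}$ and $\{t^k\}$.

Multiply (3.4) by $P_{k+1}=P_k/(1-\gamma_k)=w_k/\gamma_k$ and sum over $k<n$. The terms $P_kd_k^2$ telescope, and division by $P_n-1$ gives (3.2). The right-hand side of (3.2) is bounded, so the Cauchy–Schwarz inequality and Lemma 2.1(i) give
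$$M_n(e_k)^2\le M_n(e_k^2/\gamma_k)\,M_n(\gamma_k)\to0.$$

**Step 2.** *Every weak cluster point $z$ of $\{z^n\}$ belongs to $\Omega$.*

*Proof of Step 2.* Let $z^{n_j}\rightharpoonup z\in C$. Below, $K$ and $K'$ are constants independent of $k$. Since $S$ is nonexpansive and $\|t^k-x^k\|\le e_k$,
$$\|x^{k+1}-S(z)\|\le\|x^k-z\|+e_k+\alpha_k\|g(x^k)-S(t^k)\|.$$
Square this, expand the left-hand side about $z$, and use boundedness:
$$\|z-S(z)\|^2+2\langle x^{k+1}-z,z-S(z)\rangle\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+K(e_k+\alpha_k).$$
Apply $M_{n_j}$ and let $j\to\infty$. The left-hand side tends to $\|z-S(z)\|^2$. The right-hand side tends to $0$ by Lemma 2.1 and Step 1. Hence $S(z)=z$.

Next fix $v\in C$ and a subgradient $\xi$ of $f(v,\cdot)$ at $z$. By Lemma 2.2, boundedness and $\lambda_k\ge a$,
$$f(v,z)+\langle\xi,y^k-z\rangle\le f(v,y^k)\le\frac{\|x^k-v\|^2-\|t^k-v\|^2}{2\lambda_k}\le K'e_k.\tag{3.5}$$
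Moreover $M_{n_j}(y^k)\rightharpoonup z$, because
$$\|M_n(y^k)-z^n\|\le M_n(e_k)+\|M_n(x^{k+1}-x^k)\|\to0.$$
Applying $M_{n_j}$ to (3.5) and letting $j\to\infty$ gives $f(v,z)\le0$. By Lemma 2.3, $z\in\mathrm{Sol}(f,C)$.

**Step 3.** *The three sequences converge strongly to $x^*$.*

*Proof of Step 3.* Since $\{z^n\}$ is bounded, it has a weak cluster point $z$ with
$$\limsup_{n\to\infty}\langle u,z^n-x^*\rangle=\langle u,z-x^*\rangle.$$
This number is at most $0$, because $z\in\Omega$ and $x^*=\mathrm{Pr}_\Omega\,g(x^*)$. So $d_n\to0$ by (3.2). Then $e_k\to0$ by (3.3), and $y^k$ and $t^k$ also tend to $x^*$. ∎

The next two remarks compare the proof with earlier ones and are not needed for it.

**Remark 3.2.** For constant $\lambda_k$, inequality (3.6) of [4] asserts that $\|t^{k+1}-t^k\|\le\|x^{k+1}-x^k\|$. This can fail. Take
$$C=\mathbb R\times[0,\infty),\qquad F(x)=(2-x_2,\,x_1),\qquad f(x,y)=\langle F(x),y-x\rangle,$$
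with $S=I$, $g\equiv0$ and $\lambda_k=\frac12$. Then A₁–A₄ hold with $L=1$ and $(0,2)\in\Omega$. From $x^0=(1,0)$ we get $y^0=t^0=x^1=(0,0)$, $y^1=(-1,0)$ and $t^1=(-1,\frac12)$. Hence
$$\|t^1-t^0\|=\sqrt5/2>1=\|x^1-x^0\|.$$
Step 4 of [4] also appeals to continuity of $f$, which is not listed in A₁–A₄. The proof above uses neither that inequality nor that continuity.

**Remark 3.3.** The arguments in [6, 8] impose no variation condition on $\{\alpha_k\}$. For a general nonexpansive $S$, the conditions $\alpha_k\to0$ and $\sum\alpha_k=\infty$ are known to be insufficient (cf. [16]). For example, take $C=\mathbb R$, $f=0$, $S=-I$, $g\equiv1$, $x^0=0$, and
$$\alpha_{2m}=\frac1{3m+2},\qquad\alpha_{2m+1}=\frac2{3m+4}.$$
Induction gives $x^{2m}=m/(3m+1)\to\frac13$, although $\Omega=\{0\}$. So every proof of Theorem 3.1 must use the variation condition. Ours uses it only in Lemma 2.1(ii).

## 4 Applications

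The two applications given in [4] follow under the weaker conditions (3.1). For $F:C\to\mathcal H$, let $\mathrm{Sol}(F,C)$ be the set of $x\in C$ such that $\langle F(x),y-x\rangle\ge0$ for all $y\in C$.

**Theorem 4.1.** *Let $F:C\to\mathcal H$ be monotone and $L$-Lipschitz continuous, let $S:C\to C$ be nonexpansive, and suppose $\Omega=\mathrm{Fix}(S)\cap\mathrm{Sol}(F,C)\ne\emptyset$. Let $g:C\to C$ be a contraction, and let $\alpha_k\in(0,1]$ and $\lambda_k$ satisfy (3.1). For any $x^0\in C$, the sequences*
$$y^k=\mathrm{Pr}_C(x^k-\lambda_kF(x^k)),\quad t^k=\mathrm{Pr}_C(x^k-\lambda_kF(y^k)),\quad x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)S(t^k)$$
*converge strongly to the point $x^*=\mathrm{Pr}_\Omega\,g(x^*)$.*

*Proof.* The bifunction $f(x,y)=\langle F(x),y-x\rangle$ satisfies A₂ and A₃. It satisfies A₁ with $c_1=c_2=L/2$, since
$$f(x,y)+f(y,z)-f(x,z)=\langle F(y)-F(x),z-y\rangle\ge-\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$
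For this $f$, scheme (2.1) is the displayed iteration, so Theorem 3.1 applies. ∎

**Corollary 4.2.** *Assume A₁–A₃ and $\mathrm{Sol}(f,C)\ne\emptyset$. Let $g:C\to C$ be a contraction, and let $\alpha_k\in(0,1]$ and $\lambda_k$ satisfy (3.1). For any $x^0\in C$, the sequences of (2.1) with $S=I$ converge strongly to the point $x^*=\mathrm{Pr}_{\mathrm{Sol}(f,C)}\,g(x^*)$.*

*Proof.* Take $S=I$ in Theorem 3.1. ∎
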